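# Variable Selection with Latent Predictors via Null-Preserving Plausible Values: $\log\log N$ Items Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many predictors in large-scale assessments are latent constructs measured by a few questionnaire items. Replacing them by scores or ordinary plausible values turns null predictors into non-null ones, and the existing knockoff remedy needs the true model for the outcome. We construct plausible values that use no outcome data and keep null predictors null for every outcome. For Gaussian constructs, each measured by $L$ logistic items that satisfy a design condition, the error in this property is $\exp(-e^{cL})$. With $N$ respondents, $O(\log\log N)$ items per construct therefore let any model-X procedure keep its finite-sample error guarantee. They also give local power arbitrarily close to that of an oracle who observes the constructs. This order is optimal. With a small multiple of $\log\log N$ items, however they are designed, no valid test for a correlated construct has nontrivial local power, apart from a set of covariance parameters of vanishing measure.

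## 1 Introduction

Large-scale assessments such as the Programme for International Student Assessment (PISA) ask many students a few questions about each of many constructs, for example test anxiety and enjoyment of science. A central use of these data is to learn which constructs are related to achievement when the others are held fixed. Each construct is measured with error through an item response theory (IRT) model. If a relevant construct is measured imperfectly, the scores of correlated irrelevant constructs pick up part of its effect. False discoveries then become more likely as the sample grows (Westfall and Yarkoni, 2016; see also Perrett and Kanopka, 2026). Plausible values (Mislevy, 1991) correct this only when the imputation model agrees with the outcome model (Meng, 1994; Schofield et al., 2015).

For observed predictors with a known distribution, the model-X framework of Candès et al. (2018) controls false selections in finite samples with no model for the outcome. Xie, Chen, von Davier and Weng (2022) extended knockoffs to latent and missing predictors. Their knockoffs are drawn using the true regression of the outcome on the predictors, and they point out that knowing this regression makes selection unnecessary. Their bound for an estimated regression takes the estimate to be independent of the data, and it covers only null predictors with a small observed Kullback–Leibler divergence. Koyuncu et al. (2022) impute without the outcome under a restriction on the missingness. They note that imputing a non-null predictor in this way can change the set of nulls.

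We ask whether the model-X guarantee is available for latent predictors, and how many items it requires. For Gaussian constructs measured by two-parameter logistic (2PL) items, we prove three results. First, item responses can be turned into accurate plausible values that keep every null predictor null, for all outcomes at once, up to an error that is doubly exponentially small in the test length $L$ (Theorem 1). Second, with $O(\log\log N)$ items, a test based on these values comes arbitrarily close to the best local power attainable from the true constructs (Theorem 2). Third, no questionnaire improves this order except at a vanishing set of covariance parameters (Theorem 3).

The closest quantitative results concern bias reduction. The maximum likelihood score has bias of order $1/L$ (Lord, 1983), which is negligible only if $L\gg\sqrt N$. For average effects in panel models, Beyhum et al. (2026) obtain exponentially small bias, which corresponds to $L$ of order $\log N$; see also Dhaene and Weidner (2023). Our target is conditional independence, and the length it requires is exponentially shorter again.

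Several ingredients come from earlier work. Replacing functions of a true covariate by unbiased estimators is the corrected score idea (Nakamura, 1990). Statistics that are centred given a latent variable underlie conditional scores and functional differencing (Stefanski and Carroll, 1987; Bonhomme, 2012). We also use the error model of Berkson (1950), Gaussian integration by parts (Stein, 1981), and Fourier smoothing for non-lattice sums (Esseen, 1945). Our lower bound differs from that of Shah and Peters (2020) because the predictor distribution is known here, so the difficulty comes from measurement alone.

Section 2 illustrates the problem and Section 3 gives the model. Section 4 contains the construction and the main results, and Section 5 discusses their limits. All proofs are in the appendix.

## 2 Background on Scores and Plausible Values

A linear example shows the size of the problem. Let $Z\sim N(0,\Sigma)$, $\Theta=\Sigma^{-1}$ and $E(Y\mid Z)=\beta^\top Z$. Suppose each coordinate of $Z$ is observed with independent $N(0,\sigma^2)$ error. Let $X$ be the vector of observed scores, or a draw from the posterior of $Z$ given those scores. In both cases $E(Z\mid X)=(I+\sigma^2\Theta)^{-1}X$, so the regression of $Y$ on $X$ has coefficients
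$$(I+\sigma^2\Theta)^{-1}\beta=\beta-\sigma^2\Theta\beta+O(\sigma^4).$$
A null construct thus acquires a coefficient of order $\sigma^2$, which is of order $1/L$ for a score built from $L$ items. A model-X procedure applied to $X$ will eventually select it, because it is truly non-null for $X$.

## 3 Model Framework

We observe $N$ independent copies $(W_i,Y_i)$ of $(W,Y)$, where $W$ holds a student's questionnaire responses and $Y$ is the outcome. A fixed constant $B\ge2$ bounds all model parameters.

### 3.1 Structural Model

The constructs are $Z=(Z_1,\dots,Z_p)^\top\sim N(0,\Sigma)$, with density $\gamma$. The matrix $\Sigma$ is known and has eigenvalues in $[1/B,B]$, and $\Theta=\Sigma^{-1}$. An *outcome model* is an arbitrary conditional distribution of $Y$ given $Z$. Construct $j$ is *null* if $Y\perp Z_j\mid Z_{-j}$, where $Z_{-j}$ omits coordinate $j$.

Error control will be required under every outcome model. Power will be assessed in the following class.

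**Condition 1.** The outcome takes at most $B$ values, and $P(Y=y\mid Z)=\pi_y(\beta^\top Z)$ with $\|\beta\|\le B$. Each $\pi_y$ is positive and twice continuously differentiable, $\pi_y(0)\ge1/B$, and $\ell_y=(\log\pi_y)'$ satisfies $|\ell_y|,|\ell_y'|\le B$.

For $B$ large enough, this covers logistic regression. It also covers the latent regression IRT model of Xie et al. (2022), in which $Y$ is a finite vector of responses to cognitive items and ability is normal with mean $\beta_0+\beta^\top Z$.

### 3.2 Measurement Model

Construct $k$ is measured by a *scale* $W_k=(W_{k1},\dots,W_{kL})$ of binary items, with
$$P(W_{kl}=1\mid Z)=\frac{\exp(a_{kl}Z_k+b_{kl})}{1+\exp(a_{kl}Z_k+b_{kl})},\qquad a_{kl}\in[1/B,B],\quad |b_{kl}|\le B.\tag{1}$$
The item parameters are known. The outcome and all the items are conditionally independent given $Z$. Our positive results use the following design condition. The lower bounds do not.

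**Definition 1 (Regular questionnaire).** A scale with parameters $(a_l,b_l)$ is *regular* if it contains disjoint sets of items $\mathcal A,\mathcal A',\mathcal C$ such that:

1. $|\mathcal A|\ge L/B$, and a bijection $l\mapsto l'$ from $\mathcal A$ to $\mathcal A'$ satisfies $(a_{l'},b_{l'})=(a_l,b_l)$;
2. $\sum_{l\in\mathcal C}(1-\cos\omega a_l)\ge (L/B)\min(\omega^2,1)$ for all $|\omega|\le e^{L/B}$.

A questionnaire is regular if all its scales are regular.

The first requirement says that part of the scale consists of two parallel forms. The second says that the slopes in another part are not close to a lattice, which is the typical situation.

**Proposition 1.** Let $|\mathcal C|\ge L/3$, and draw the slopes in $\mathcal C$ independently from a density with compact support in $(0,\infty)$. If $B$ is large enough, depending only on this density, the second requirement holds with probability at least $1-Ce^{-cL}$, for constants $c,C>0$ not depending on $L$.

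## 4 Variable Selection via Null-Preserving Plausible Values

### 4.1 Problem Setup

Let $\mathcal S^*$ be the set of non-null constructs and $\hat{\mathcal S}$ the selected set. The per family error rate (PFER) is $E|\hat{\mathcal S}\setminus\mathcal S^*|$. The false discovery rate (FDR) is $E[|\hat{\mathcal S}\setminus\mathcal S^*|/\max(|\hat{\mathcal S}|,1)]$. We seek a substitute for $Z$ to which standard procedures can be applied unchanged.

**Definition 2 (Null-preserving plausible value).** Let $X\in\mathbb R^p$ be generated from $W$ and independent randomness. It is *$\delta$-null-preserving with density $\nu$* if, for every outcome model, there is a law $P^*$ of $(X,Y)$ such that:

1. $X$ has density $\nu$ under $P^*$;
2. $Y\perp X_j\mid X_{-j}$ under $P^*$ for every null construct $j$;
3. the actual law $P$ of $(X,Y)$ satisfies $e^{-\delta}P^*\le P\le e^{\delta}P^*$.

Pure noise has these properties. The difficulty is to obtain them with $X$ close to $Z$.

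### 4.2 Constructing the Plausible Values

Let $\nu$ be the $N(0,\Sigma)$ density conditioned on a large cube $[-R,R]^p$. For $S\subset\{1,\dots,p\}$, write $\partial_S=\prod_{k\in S}\partial/\partial z_k$ and $D_SF=\gamma^{-1}\partial_S(\gamma F)$. We consider finite sums
$$Q(z,x)=1+\sum_{\tau}u_\tau(x)\,D_{S_\tau}\Big[\prod_{k=1}^pf_{\tau k}(z_k)\Big],\tag{2}$$
where $S_\tau$ is nonempty, $u_\tau$ is a bounded function of $x_{S_\tau}$ only, and $\int u_\tau\nu=0$.

Suppose $(Z,X)$ has density $\gamma(z)\nu(x)Q(z,x)$. Integrating out $z_j$ removes every term of $Q$ that involves $x_j$. An outcome that ignores $Z_j$ therefore ignores $X_j$.

This cancellation does not depend on the choice of the functions $f_{\tau k}$. We may thus replace each of them by a nearby function $\psi$ suited to the items. We only need $z^m\psi(z)$ and $z^m\psi'(z)$, for $m\le p$, to have almost unbiased estimators. Parallel items supply the derivative. Non-lattice slopes supply multiplication by $z$, because the weighted sum score then takes exponentially many closely spaced values.

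**Algorithm 1 (Constructing a null-preserving plausible value).**

- **Input:** A response pattern $w=(w_1,\dots,w_p)$, the matrix $\Sigma$, the item parameters, and an accuracy $\varepsilon$.
- **Step 1:** Choose $R$ and a positive function $Q$ of the form (2) under which $x$ is close to $z$, as in Lemma 1 of the appendix.
- **Step 2:** Expand each $D_{S_\tau}[\cdot]$ as a linear combination of products $\prod_k z_k^{m_k}f_{\tau k}^{(r_k)}(z_k)$, with $m_k\le p$ and $r_k\in\{0,1\}$.
- **Step 3:** Replace each factor by the score $\varphi_{m_k,r_k}(w_k)$ that Lemma 2 constructs for $f_{\tau k}$. Call the result $q(w,x)$.
- **Output:** A draw $X$ from the density $\nu(x)q(w,x)$.

**Theorem 1.** For every $p$, $B$ and $\varepsilon\in(0,1)$, there are $R\ge1/\varepsilon$, $L_0$ and $c>0$ with the following property. For every $\Sigma$ and every regular questionnaire with $L\ge L_0$, Algorithm 1 is well defined, and its output is $\delta$-null-preserving with density $\nu$, where
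$$\delta=\exp(-e^{cL})\qquad\text{and}\qquad E\|X-Z\|^2\le\varepsilon .$$

The algorithm never sees the outcome. One released set of these values therefore serves all later selection analyses, including those of outcomes not yet collected.

### 4.3 Error Control and Power

**Proposition 2.** Suppose a selection rule has PFER at most $\alpha$ whenever its input rows are independent and identically distributed with predictor density $\nu$. Applied to the values of Theorem 1, it has PFER at most $\alpha e^{N\delta}$ for the latent constructs, under every outcome model. The same holds for the FDR and for the level of a single test.

Running the rule at level $\alpha e^{-N\delta}$ gives exact finite-sample control at level $\alpha$. If $L\ge\max\{L_0,c^{-1}\log(2\log N)\}$, then $N\delta\le1/N$.

The proposition applies to the conditional randomization test (CRT) of Candès et al. (2018), which resamples $X_j$ from the truncated normal law $\nu(x_j\mid x_{-j})$. It also applies to knockoff filters. To obtain knockoffs for $\nu$, draw the usual Gaussian knockoffs and discard the rows whose knockoff leaves the cube. The retained pairs are exchangeable under swaps, and the law of $Y$ given $X$ is unchanged.

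To study power, let $\hat\beta$ maximize $\sum_i\log\pi_{Y_i}(b^\top X_{i,-j})$ over $\|b\|\le B$, and define
$$T_j=\frac1{\sqrt N}\sum_{i=1}^N\ell_{Y_i}(\hat\beta^\top X_{i,-j})\,r_j(X_i),\qquad r_j(x)=x_j-E_\nu(X_j\mid X_{-j}=x_{-j}).$$
This is a distilled statistic in the sense of Liu et al. (2022). The working model $\pi$ affects only the power of the resulting CRT.

**Theorem 2.** Fix $p\ge2$, $\Sigma$, $\alpha\in(0,1)$ and $h>0$. Assume Condition 1 with $\pi$ and $\beta_{-j}$ fixed and $\beta_j=h/\sqrt N$. Suppose $t\mapsto(\pi_y(t))_y$ is one-to-one and
$$J=E\{\ell_Y(\beta_{-j}^\top Z_{-j})^2\}/\Theta_{jj}>0,$$
where the expectation is taken at $\beta_j=0$. Put $\Pi^*=\Phi\{h\sqrt J-\Phi^{-1}(1-\alpha)\}$, with $\Phi$ the standard normal distribution function.

1. Any test that observes $(Z_i,Y_i)_{i\le N}$ and has level $\alpha$ whenever $j$ is null has limiting power at most $\Pi^*$.
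2. For every $\varepsilon'>0$ there are $\varepsilon$ and $C$ such that, for any regular questionnaires with $L\ge C\log\log N$, the one-sided CRT based on $T_j$ at level $\alpha e^{-N\delta}$ has power at least $\Pi^*-\varepsilon'$ for all large $N$.

Part 1 is the classical power envelope. Part 2 implies that the envelope is attained if $L/\log\log N\to\infty$ and $\varepsilon$ tends to zero slowly enough.

The constants in Theorem 1 depend on $p$. When $\Theta$ is sparse, the required length is free of $p$.

**Proposition 3.** Suppose each row of $\Theta$ has at most $d$ nonzero off-diagonal entries, and fix a score $t(Y)\in[-1,1]$. There are $C$ and $N_0$, depending only on $d$ and $B$, such that the following holds. For all $p$, $N\ge N_0$ and $\alpha\in(0,1)$, and every regular questionnaire with $L\ge C\log\log N$, some selection rule has these properties:

1. Its PFER is at most $\alpha$ under every outcome model.
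2. Assume Condition 1, and let $m(u)=\sum_yt(y)\pi_y(u)$ satisfy $|Em'(\beta^\top Z)|\ge1/B$. Then, with probability at least $1-\alpha$, it selects every $j$ with $|\beta_j|\ge C\sqrt{\log(2p/\alpha)/N}$.

### 4.4 A Matching Lower Bound on the Test Length

The next theorem allows any items of the form (1) and any method. It even lets the analyst observe $Z_3,\dots,Z_p$ exactly.

**Theorem 3.** There are $c>0$ and $N_0$, depending only on $B$, such that the following holds for $N\ge N_0$ and $p\ge2$. Suppose scales 1 and 2 each have at most $c\log\log N$ items. Then these items and $N$ determine a set $\mathcal E\subset\mathbb R$, of Lebesgue measure at most $(\log N)^{-c}$, with the following property.

Let $|\Theta_{12}|\ge1/B$ and $\Theta_{12}\notin\mathcal E$. For every outcome model satisfying Condition 1 with
$$|\beta_1|\le N^{-1/2}(\log N)^{c},$$
there is an outcome model in which construct 1 is null, such that the two laws of $N$ copies of $(W_1,W_2,Z_3,\dots,Z_p,Y)$ are within $(\log N)^{-c}$ in total variation.

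Thus a test that has level $\alpha$ under all null outcome models has power at most $\alpha+o(1)$, even at effects that the oracle of Theorem 2 detects with probability tending to one. The same bound applies to the chance that a rule with PFER at most $\alpha$ selects construct 1. Theorems 2 and 3 together identify $\log\log N$ as the order of the required test length.

For a fixed questionnaire, small effects cannot be detected at any sample size.

**Proposition 4.** Fix $p\ge2$ and any questionnaire. If $\Theta_{12}$ lies outside a finite set determined by the items, there is $\beta^*>0$ with the following property. Every outcome model satisfying Condition 1 with $|\beta_1|\le\beta^*$ gives exactly the same law of $(W,Y)$ as some outcome model in which construct 1 is null.

Some reliance on an outcome model, as in Xie et al. (2022), is therefore unavoidable for detecting small effects at a fixed test length.

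**Remark 1.** The exceptional sets cannot be removed. Let $p=2$ and $Z_1\mid Z_2\sim N(Z_2,1)$. Give $Z_1$ two items with $(a,b)=(1,-\frac12)$ and $(1,\frac12)$, and give $Z_2$ one item with $(a,b)=(1,0)$. Completing the square shows that $P(W_{11}=1\mid Z_2)=e^{Z_2}P(W_{12}=0\mid Z_2)$. The events $\{W_{11}=1,W_{21}=0\}$ and $\{W_{12}=0,W_{21}=1\}$ are then equally likely given $Z_2$, and hence given $Y$ if construct 1 is null. The difference of their probabilities given $Z$ is strictly increasing in $Z_1$. So, for this particular covariance, an exact sign test detects logistic effects of order $N^{-1/2}$.

## 5 Discussions

Latent predictors can be selected with finite-sample error control and no outcome model. The test length must grow with the sample, but only at the rate $\log\log N$. The construction accommodates random booklets if each is regular and long enough, since the properties in Definition 2 are preserved by mixing over booklets. It also accommodates directly observed Gaussian predictors, from which regular items can be simulated.

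The results have several limitations. First, they determine the order of the test length and not its constant. The constants in the proofs are large, we report no numerical study, and we do not claim that Algorithm 1 is practical for the present PISA scales. Second, the Gaussian law and the item parameters are taken as known. Third, long Rasch scales are not regular, and we do not know whether parallel items are needed for the order $\log\log N$. Finally, the model of Xie et al. (2022) also includes discrete and missing predictors, which are not treated here.

# Appendix

The letters $c$ and $C$ denote positive constants that may change between occurrences. For Theorem 1 they depend only on $p$, $B$ and $\varepsilon$. For Theorem 3 and Lemma 3 they depend only on $B$.

## A Proof of Theorems

### Proof of Theorem 1

We use two lemmas, proved in Appendix C.

**Lemma 1.** For $\eta\in(0,1/4)$ there are $R\ge1/\eta$ and $Q$ of the form (2), with $f_{\tau k}\in C_c^\infty(\mathbb R)$, such that $Q\ge\eta/2$ and
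$$\iint\|x-z\|^2\gamma(z)\nu(x)Q(z,x)\,dz\,dx\le C_0\sqrt\eta .$$
Here $C_0$ depends only on $p$ and $B$. The number $R$, the number of terms, the functions $f_{\tau k}$ and a bound on the $u_\tau$ depend only on $p$, $B$ and $\eta$.

For a single scale, let $E_z$ denote expectation when its construct equals $z$, and let $\hat z(w)\in[-\infty,\infty]$ be the maximum likelihood estimate. Compactly supported functions are taken to vanish at $\pm\infty$.

**Lemma 2.** Fix $f\in C_c^\infty(\mathbb R)$. For every regular scale with $L\ge L_0$, there are a smooth function $\psi$ and scores $\varphi_{m,r}$, for $0\le m\le p$ and $r\in\{0,1\}$, such that
$$\max_w|\varphi_{m,r}(w)-\hat z(w)^mf^{(r)}(\hat z(w))|\le CL^{-1/2},\qquad \sup_{z\in\mathbb R}|E_z\varphi_{m,r}-z^m\psi^{(r)}(z)|\le\exp(-e^{cL}).$$
The constants $L_0,c,C$ depend only on $f$, $p$ and $B$.

Choose $\eta\le\min(\varepsilon,1/5)$ with $C_0\sqrt\eta\le\varepsilon/2$, and take $Q$ from Lemma 1. Apply Lemma 2 to each $f_{\tau k}$ and scale $k$, obtaining $\psi_{\tau k}$. Let $Q^*$ be (2) with each $f_{\tau k}$ replaced by $\psi_{\tau k}$, and put $\bar Q(z,x)=E\{q(W,x)\mid Z=z\}$.

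Each product in Algorithm 1 has one bounded factor from each scale, and the scales are independent given $Z$. Lemma 2 therefore gives, uniformly,
$$|q(w,x)-Q(\hat z(w),x)|\le CL^{-1/2},\qquad|\bar Q(z,x)-Q^*(z,x)|\le C\exp(-e^{cL}).\tag{3}$$
For large $L$ we get $q\ge\eta/4$, and hence $\bar Q\ge\eta/4$. After decreasing $c$, it follows that $Q^*>0$ and $e^{-\delta}\le\bar Q/Q^*\le e^\delta$. Since $\int u_\tau\nu=0$, both $\nu(\cdot)q(w,\cdot)$ and $\nu(\cdot)Q^*(z,\cdot)$ integrate to one. In particular, the algorithm is well defined.

Let $P^*$ be the law under which $(Z,X)$ has density $\gamma\nu Q^*$ and $Y$ is drawn from the outcome model given $Z$. The actual law of $(Z,X,Y)$ has the same form with $\bar Q$ in place of $Q^*$. This proves property 3 of Definition 2.

If $j\in S$, then $\gamma D_S[\prod_k\psi_k]$ is the $z_j$-derivative of $\gamma D_{S\setminus\{j\}}[\prod_k\psi_k]$. The latter is $\gamma$ times a bounded function, so the former integrates to zero over $z_j$. The terms with $j\notin S$ do not involve $x_j$. Hence
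$$\int\gamma(z)Q^*(z,x)\,dz_j\quad\text{does not depend on }x_j.\tag{4}$$
Integrating over all of $z$ removes every term except the constant, so $X$ has density $\nu$ under $P^*$. Moreover,
$$P^*(Y\in\cdot\mid X=x)=\int P(Y\in\cdot\mid Z=z)\,\gamma(z)Q^*(z,x)\,dz.$$
If $j$ is null, the first factor of the integrand does not depend on $z_j$. By (4), the integral then does not depend on $x_j$. This proves properties 1 and 2.

Finally, $E\|X-Z\|^2=E\int\|x-Z\|^2q(W,x)\nu(x)\,dx$. By Chebyshev's inequality, $\hat z(W)-Z\to0$ in probability as $L\to\infty$, uniformly over $\Sigma$ and the questionnaire. The function $Q$ is bounded and Lipschitz in $z$. By (3), $E\|X-Z\|^2$ differs from the integral in Lemma 1 by $o(1)$, and so is at most $\varepsilon$ for large $L$. $\square$

### Proof of Theorem 2

Let $U=Z_j-E(Z_j\mid Z_{-j})$ and $s=\ell_Y(\beta_{-j}^\top Z_{-j})U$. At $\beta_j=0$, the variable $U$ is independent of $(Z_{-j},Y)$. So $s$ is centred given $(Z_{-j},Y)$ and has variance $J$.

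*Part 1.* Compare the alternative with the null model whose index is $\beta_{-j}^\top Z_{-j}+\beta_jE(Z_j\mid Z_{-j})$. Condition 1 gives differentiability in quadratic mean. Both models are therefore contiguous to the model with $\beta_j=0$, and their log-likelihood ratio is
$$hN^{-1/2}\sum_is_i-h^2J/2+o_P(1)$$
(van der Vaart, 1998, Theorem 7.2). By Le Cam's third lemma, $N^{-1/2}\sum_is_i$ tends to $N(0,J)$ under this null and to $N(hJ,J)$ under the alternative. The Neyman–Pearson lemma gives the bound.

*Part 2.* For each $\varepsilon$, choose $C$ so that $L\ge C\log\log N$ implies $N\delta\to0$. If the claim failed for $\varepsilon=1/2,1/3,\dots$, we could pick one large $N$ for each value. This would give a sequence along which $N\to\infty$, $\varepsilon\to0$, $N\delta\to0$, and the power stays below $\Pi^*-\varepsilon'$. So it suffices to show that the power tends to $\Pi^*$ whenever $N\to\infty$, $\varepsilon\to0$ and $N\delta\to0$. Since $N\delta\to0$, we may work under $P^*$.

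First take $\beta_j=0$, and put $\tilde s=\ell_Y(\beta_{-j}^\top X_{-j})r_j(X)$. This variable is exactly centred given $(X_{-j},Y)$. We have $X-Z\to0$ in mean square. As $R\to\infty$, the truncated normal mean $E_\nu(X_j\mid x_{-j})$ tends to the untruncated one uniformly on compact sets. Also $r_j(X)$ has bounded fourth moments, by Jensen's inequality. Therefore
$$E^*\{r_j(X)-U\}^2\to0,\tag{5}$$
and $E^*(\tilde s-s)^2\to0$. Both $\tilde s$ and $s$ are centred, so $N^{-1/2}\sum_i(\tilde s_i-s_i)=o_P(1)$.

Replacing $X$ by $Z$ changes the average log-likelihood that defines $\hat\beta$ by at most $CN^{-1}\sum_i\|X_i-Z_i\|=o_P(1)$. The uniform law of large numbers and identifiability then give $\hat\beta\to\beta_{-j}$ in probability. Given all $(X_{i,-j},Y_i)$, the difference $T_j-N^{-1/2}\sum_i\tilde s_i$ is centred, with variance at most
$$C\|\hat\beta-\beta_{-j}\|^2N^{-1}\sum_i\|X_{i,-j}\|^2\operatorname{Var}_\nu(X_{ij}\mid X_{i,-j})=o_P(1).$$
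Hence $T_j=N^{-1/2}\sum_is_i+o_P(1)$.

Because $E^*\tilde s^2\to J$ and $E^*\tilde s^4$ is bounded, the conditional variance of $N^{-1/2}\sum_i\tilde s_i$ tends to $J$ in probability, and Lyapunov's condition holds in probability. The resampling law of the CRT is the conditional law of $T_j$. So its critical value tends in probability to $\sqrt J\,\Phi^{-1}(1-\alpha)$.

The law of $(Z,X)$ does not depend on $\beta$, so the likelihood ratio is the same as for the oracle data. By contiguity, the expansion of $T_j$ and the limit of the critical value persist under the alternative. There $T_j$ tends to $N(hJ,J)$, and the power tends to $\Pi^*$. $\square$

### Proof of Theorem 3

The main step shows that a statistic of two short scales that is nearly centred given $Z_2$ carries almost no information about $Z_1$. Write $\partial_1=\partial/\partial z_1$.

**Lemma 3.** There are $c_0>0$ and $n_0$ such that the following holds for $n\ge n_0$ and any two scales with at most $c_0\log n$ items each. There is a symmetric set $\mathcal E$ of measure at most $C/n$ with this property. Let $1/B\le|\kappa|\le B$ and $\kappa\notin\mathcal E$. Let $g$ be a normal density with variance in $[1/B,B]$ and mean at most $\sqrt{\log n}$ in absolute value. For any function $\varphi$ of $(W_1,W_2)$, put
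$$H(z_1,z_2)=E(\varphi\mid Z_1=z_1,Z_2=z_2),\qquad \bar H(z_2)=\frac{\int H(z_1,z_2)g(z_1)e^{\kappa z_1z_2}dz_1}{\int g(z_1)e^{\kappa z_1z_2}dz_1}.$$
Then
$$\sup_{|z_1|,|z_2|\le n}|\partial_1H|\le\frac Cn\Big(\|\varphi\|_\infty+e^{n^{33}}\int_{-1}^1|\bar H|\Big).$$

Take $n=(\log N)^{1/34}$, so that $e^{n^{33}}=N^{o(1)}$. Fix a small $c_1\le c_0$, suppose both scales have at most $L\le c_1\log n$ items, and let $\mathcal E$ be the set in Lemma 3.

*A good event.* Write $V=(Z_3,\dots,Z_p)$ and $\varrho=\sqrt{c_1\log n}$. Let $\mathcal G$ be the event that $E(Z_1\mid V)$, $E(Z_2\mid V)$ and $\sum_{k\ge3}\beta_kZ_k$ all lie in $[-\varrho,\varrho]$. These are centred normal variables with bounded variances, so $P(\mathcal G^c)\le Cn^{-c}$.

Given $V$ and $Z_2=z_2$, the density of $Z_1$ is proportional to $g(z_1)e^{\kappa z_1z_2}$. Here $\kappa=-\Theta_{12}$ and $g$ is normal with variance $1/\Theta_{11}$. On $\mathcal G$, the mean of $g$ is at most $(1+B^2)\varrho\le\sqrt{\log n}$ in absolute value, so Lemma 3 applies.

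*A reference model.* Put
$$\bar\pi_y=E\{\pi_y(\beta^\top Z)\mid Z_{-1}\},\qquad\Delta_y=\pi_y(\beta^\top Z)-\bar\pi_y,\qquad U=Z_1-E(Z_1\mid Z_{-1}).$$
Then $\sum_y\Delta_y=0$ and $E(\Delta_y\mid Z_{-1})=0$. Since $|\ell_y|\le B$ and $\beta_1\to0$, we also have $|\Delta_y|\le C|\beta_1|e^{|U|}\bar\pi_y$. Let $\bar P$ be the law of $(W_1,W_2,V,Y)$ under the outcome model $\bar\pi$, with expectation $\bar E$, and let $\|\cdot\|$ be the norm of $L^2(\bar P)$.

Consider $V\in\mathcal G$ and $|z_1|,|z_2|\le1$. The conditional density of $(Z_1,Z_2)$ at such a point, the probability of each response pattern, and each $\bar\pi_y$ are all at least $\exp\{-C(1+L+\varrho^2)\}$. For small $c_1$, each is at least $n^{-1/3}$. Consequently, on $\mathcal G$,
$$\max_{w_1,w_2,y}|\varphi(w_1,w_2,V,y)|^2\le n\,\bar E(\varphi^2\mid V)\quad\text{for all }\varphi\in L^2(\bar P).\tag{6}$$

*Bounding the signal.* For $\varphi\in L^2(\bar P)$, let $H_y=E\{\varphi(W_1,W_2,V,y)\mid Z\}$. Then
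$$E\varphi-\bar E\varphi=\sum_yE(H_y\Delta_y).$$
We have $\sum_yE(\bar\pi_yH_y^2)\le\|\varphi\|^2$, and $U$ is independent of $V$. By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes at most $C|\beta_1|n^{-c}\|\varphi\|$.

On $\mathcal G$, fix an outcome value $y_0$ and replace $H_y$ by $\tilde H_y=H_y-H_{y_0}$, which leaves the sum unchanged. The Gaussian Poincaré inequality gives $\operatorname{Var}(\tilde H_y\mid Z_{-1})\le\Theta_{11}^{-1}E\{(\partial_1\tilde H_y)^2\mid Z_{-1}\}$. Hence
$$|E(\tilde H_y\Delta_y\mid V)|\le C|\beta_1|\,E\{(\partial_1\tilde H_y)^2\mid V\}^{1/2}.\tag{7}$$
Apply Lemma 3 to $\tilde\varphi=\varphi(\cdot,\cdot,V,y)-\varphi(\cdot,\cdot,V,y_0)$. The complement of the square in that lemma has conditional probability at most $Ce^{-cn^2}$, and $|\partial_1\tilde H_y|\le CL\|\tilde\varphi\|_\infty$ everywhere. So the bound of the lemma also holds for the root mean square in (7).

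Now average over $V$, using (6) and the lower bound on the density of $Z_2$. With $A=\mathcal G\cap\{|Z_2|\le1\}$, we obtain
$$|E\varphi-\bar E\varphi|\le C|\beta_1|\Big(n^{-c}\|\varphi\|+e^{n^{33}}\sum_{y\ne y_0}E\big|1_AE(\tilde H_y\mid Z_{-1})\big|\Big).\tag{8}$$

*Constructing the null model.* Embed $L^2(\bar P)$ in a product of $L^2$ and $L^1$ spaces by sending $\varphi$ to the pair consisting of $\varphi$ and $(1_AE(\tilde H_y\mid Z_{-1}))_{y\ne y_0}$. By (8) and the Hahn–Banach theorem, there are $s\in L^2(\bar P)$ and functions $u_y(z_{-1})$ such that, for all $\varphi$,
$$E\varphi-\bar E\varphi=\bar E(s\varphi)+\sum_{y\ne y_0}E(1_Au_y\tilde H_y),$$
with $\|s\|\le C|\beta_1|n^{-c}$ and $|u_y|\le C|\beta_1|e^{n^{33}}$.

Put $u_{y_0}=-\sum_{y\ne y_0}u_y$ and $\pi_y^\circ=\bar\pi_y+1_Au_y$. On $A$ we have $\bar\pi_y\ge n^{-1/3}$, while $|u_y|\le N^{-1/2+o(1)}$. So $\pi^\circ_y\ge\bar\pi_y/2$ for large $N$. Also $\sum_y\pi^\circ_y=1$, and $\pi^\circ$ does not depend on $z_1$. It is therefore an outcome model in which construct 1 is null.

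Its observed law $P^\circ$ satisfies $P^\circ\ge\bar P/2$ and $dP-dP^\circ=s\,d\bar P$. Hence $\mathrm{KL}(P\|P^\circ)\le\chi^2(P\|P^\circ)\le2\|s\|^2$. By Pinsker's inequality, the total variation distance for $N$ copies is at most
$$\sqrt N\,\|s\|\le C\sqrt N\,|\beta_1|\,n^{-c}.$$
The theorem follows on taking its constant $c$ small enough. $\square$

## B Proof of Propositions

**Proof of Proposition 1.** Let the slopes lie in $[a_-,a_+]$. For $|\omega|\le1/a_+$, each term is at least $\omega^2a_-^2/4$. For $|\omega|\ge1/a_+$, continuity and the Riemann–Lebesgue lemma give $E(1-\cos\omega a_l)\ge3\vartheta$ for some $\vartheta>0$. By Hoeffding's inequality, the average over $\mathcal C$ falls below $2\vartheta$ at a given $\omega$ with probability at most $e^{-\vartheta^2L/6}$.

This average is $a_+$-Lipschitz in $\omega$. A union bound over $Ce^{L/B}$ grid points shows that it is at least $\vartheta$ for all $1/a_+\le|\omega|\le e^{L/B}$, except with probability $Ce^{L/B-\vartheta^2L/6}$. Take $B\ge12\max(\vartheta^{-2},a_-^{-2})$. $\square$

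**Proof of Proposition 2.** Under $P^*$, every null construct is a null coordinate of $X$. The number and the proportion of false selections for $Z$ are therefore at most those for $X$, so the relevant expectation is at most $\alpha$. These losses are nonnegative, and $P^{\otimes N}\le e^{N\delta}(P^*)^{\otimes N}$. The argument for a single test is the same. $\square$

**Proof of Proposition 3.** For each $j$, apply Algorithm 1 only to the constructs $k$ with $\Theta_{jk}\ne0$. There are at most $d+1$ of them, and their covariance matrix has eigenvalues in $[1/B,B]$. So the constants of Theorem 1 do not depend on $p$.

The law of $Z_j$ given $Z_{-j}$ depends only on these constructs. Hence (4) remains true with $\gamma$ the density of the full vector $Z$. Under $P^*$, the law of $X_j$ given $(X_{-j},Z_{-j})$ is therefore $\nu(x_j\mid x_{-j})$. Run the CRT with statistic $|\sum_it(Y_i)r_j(X_i)|$, and select $j$ if its p-value is at most $\alpha e^{-N\delta}/p$. A null $j$ is selected with probability at most $\alpha/p$, which proves part 1.

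For part 2, let $U=Z_j-E(Z_j\mid Z_{-j})$ and $\xi=m(\beta^\top Z)-E\{m(\beta^\top Z)\mid Z_{-j}\}$. Since $r_j(X)$ is centred given $Z_{-j}$,
$$E^*\{t(Y)r_j(X)\}=E(\xi U)+E^*[\xi\{r_j(X)-U\}].$$
Gaussian integration by parts gives $E(\xi U)=\beta_jEm'(\beta^\top Z)/\Theta_{jj}$. Also $E\xi^2\le C\beta_j^2$, because $|m'|\le B$. The convergence in (5) is uniform over $\Sigma$. So, for a fixed small $\varepsilon$ depending only on $d$ and $B$, the displayed mean is at least $c|\beta_j|$ in absolute value.

The summands are bounded by $2R$. Apply Hoeffding's inequality to the resampled statistic and to the observed one. It shows that, under $P^*$, the p-value is at most $2e^{-cN\beta_j^2}$ except with probability $2e^{-cN\beta_j^2}$. The bound $e^{N\delta}\le2$ and a union bound over $j$ complete the proof. $\square$

**Proof of Proposition 4.** We use the notation of the proof of Lemma 3 below, and now take the clusters to be the level sets of $\mu_v$. Exclude $\kappa=0$ and the finitely many $\kappa$ for which $x_l+d_v=x_{l'}+d_{v'}$ with $\mu_v\ne\mu_{v'}$.

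Let $H=E\{\varphi(W)\mid Z\}$, and suppose $E(H\mid Z_{-1})=0$ on $A=[-1,1]^{p-1}$. Fix $z_3,\dots,z_p\in[-1,1]$ and average out the corresponding scales. By (14), $\hat G$ vanishes on an interval, so $G\equiv0$. Different clusters have no common poles, so each cluster sum $\sum_v\omega_vh_v$ is entire. By the bounds that follow (13), it is bounded by a fixed constant on the boundaries of arbitrarily large squares. It is therefore constant. Thus $\partial_1H=0$ for these $z_3,\dots,z_p$, and everywhere by analyticity.

The functions $H$ form a finite-dimensional space. It follows that
$$\sup|\partial_1H|\le C\,E|1_AE(H\mid Z_{-1})|,$$
where $C$ now depends on $\Sigma$ and the questionnaire. For functions of $(W,Y)$, inequality (7) then gives (8) without its first term and with a constant in place of $e^{n^{33}}$. The Hahn–Banach step applies with $s=0$ and $|u_y|\le C|\beta_1|$. Since $\bar\pi_y$ is bounded below on $A$, the function $\pi^\circ$ is an outcome model for small $|\beta_1|$, and $P^\circ=P$. $\square$

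## C Proof of Lemmas

### Proof of Lemma 1

Choose $R\ge1/\eta$ so that $\nu\le\gamma/(1-\eta)$ for every admissible $\Sigma$. Let $\gamma_\eta$ be the $N(0,\eta\Sigma)$ density. Multiplying it by a fixed smooth cutoff and normalizing gives a compactly supported density $g\le\gamma_\eta/(1-\eta)$. Put $\varrho=\sqrt{1-\eta}$ and $\bar g(z)=\int g(z-\varrho x)\nu(x)dx$. Since $\int\gamma_\eta(z-\varrho x)\gamma(x)dx=\gamma(z)$, we have $\bar g\le\gamma/(1-\eta)^2$. Hence
$$Q_0(z,x)=1+(1-\eta)^3\,\frac{g(z-\varrho x)-\bar g(z)}{\gamma(z)}\ \ge\ \eta .$$
The density $\gamma\nu Q_0$ has marginals $\gamma$ and $\nu$. It is a mixture in which, with probability $(1-\eta)^3$, $Z$ equals $\varrho X$ plus independent noise with density $g$. This component contributes $O(\eta)$ to $E\|X-Z\|^2$. The other component has mass at most $3\eta$ and contributes $O(\sqrt\eta)$, by the Cauchy–Schwarz inequality. The implied constants depend only on $p$ and $B$.

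Applying the fundamental theorem of calculus in each coordinate gives $g(z-\varrho x)=\sum_S\partial_S\Psi_S(z,x)$. Here $\Psi_\varnothing=g$, and
$$\Psi_S(z,x)=(-1)^{|S|}\int\!\cdots\!\int g\Big(z-\sum_{k\in S}t_k\mathbf e_k\Big)\prod_{k\in S}dt_k,$$
where $\mathbf e_k$ is the $k$th unit vector and $t_k$ runs from $0$ to $\varrho x_k$. Therefore $Q_0=1+\sum_{S\ne\varnothing}D_SF_S$, with
$$F_S(z,x)=(1-\eta)^3\Big\{\Psi_S(z,x)-\int\Psi_S(z,x')\nu(x')dx'\Big\}\Big/\gamma(z).$$

The function $F_S$ depends on $x$ only through $x_S$ and has $\nu$-mean zero. As a function of $z$ it is supported in a fixed cube, and each derivative is bounded uniformly in $x$ and $\Sigma$. Expand it in a real Fourier series on a larger cube. Multiply the series by a product of smooth cutoffs that equals one on the smaller cube and is supported inside the larger one.

The partial sums converge to $F_S$ with all derivatives up to order $p$, uniformly in $x$ and $\Sigma$. Their coefficients are bounded functions of $x_S$ with $\nu$-mean zero. A fixed partial sum therefore gives $Q$ of the form (2) with $|Q-Q_0|\le\eta/2$, and this $Q$ has the stated properties. $\square$

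### Proof of Lemma 2

Let $\lambda=\sum_la_lW_l$, $\Lambda=\sum_la_l$ and $M(z)=E_0e^{z\lambda}$. The law $P_z$ of the responses satisfies $dP_z/dP_0=e^{z\lambda}/M(z)$. The estimate $\hat z$ is a function of $\lambda$, namely the inverse of $z\mapsto E_z\lambda$.

For $z$ in a compact set, $E_z\lambda$, $\Lambda-E_z\lambda$ and the derivative $\operatorname{Var}_z\lambda$ are of order $L$, and higher derivatives are $O(L)$. Conversely, $E_z\lambda\le CLe^{z/B}$ for $z\le0$ and $\Lambda-E_z\lambda\le CLe^{-z/B}$ for $z\ge0$. So $\hat z$ is bounded on any interval $[cL,\Lambda-cL]$. The same facts hold for the subscale $\mathcal A$, with score $\lambda_{\mathcal A}$ and estimate $\hat z_{\mathcal A}$. Throughout, $L$ is large. The bounds in Steps 1 and 2 are uniform for $z$ in a compact set.

*Step 1: differentiation by parallel items.* Let $F=f\circ\hat z_{\mathcal A}$, extended by zero. Then $F'=O(L^{-1})$ and $F''=O(L^{-2})$. Define $\zeta_0=F(\lambda_{\mathcal A})$ and
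$$\zeta_1=\sum_{l\in\mathcal A}\frac{a_l}2\,1\{W_l\ne W_{l'}\}\,\{F(\lambda_{\mathcal A}-a_lW_l+a_l)-F(\lambda_{\mathcal A}-a_lW_l)\}.$$
The derivative of $P_z(W_l=1)$ equals $(a_l/2)P_z(W_l\ne W_{l'})$. The last factor in each summand is independent of $(W_l,W_{l'})$. Hence $E_z\zeta_1=\frac{d}{dz}E_z\zeta_0$ for all $z$.

Taylor's theorem gives
$$\zeta_1=F'(\lambda_{\mathcal A})\sum_{l\in\mathcal A}\tfrac12a_l^2\,1\{W_l\ne W_{l'}\}+O(L^{-1}).$$
The sum has mean $\operatorname{Var}_z\lambda_{\mathcal A}$ and variance $O(L)$, and $F'(E_z\lambda_{\mathcal A})=f'(z)/\operatorname{Var}_z\lambda_{\mathcal A}$. Thus, for $r=0,1$,
$$|\zeta_r|\le C,\qquad E_z|\zeta_r-f^{(r)}(z)|\le CL^{-1/2}.\tag{9}$$
Choose $\mathcal J=[cL,\Lambda-cL]$ with $c$ so small that $\mathcal J$ contains every $t$ with $\hat z(t)\in\operatorname{supp}f$, and contains $[\lambda-1,\lambda+1]$ whenever $\zeta_0$ or $\zeta_1$ is nonzero.

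For $\rho\in C_c^\infty(-1,1)$, put $\hat\rho(z)=\int\rho(u)e^{uz/L}du$. Fix $\rho_0$ with integral one, let $\rho_1(u)=u\rho_0(u)$, and define
$$\psi(z)=\hat\rho_0(z)E_z\zeta_0,\qquad\text{so that}\qquad\psi'(z)=\hat\rho_0(z)E_z\zeta_1+L^{-1}\hat\rho_1(z)E_z\zeta_0 .$$
By linearity, it suffices to treat one function $\chi(z)=z^m\hat\rho(z)E_z\zeta_r$ with $\rho\in\{\rho_0,\rho_1\}$. Put $\chi_0(z)=z^mf^{(r)}(z)\int\rho$. We construct $\varphi$ with
$$\varphi=\chi_0(\hat z)+O(L^{-1/2}),\qquad\sup_z|E_z\varphi-\chi(z)|\le\exp(-e^{cL}).$$

*Step 2: smoothing by non-lattice slopes.* Let $k(t)=(-1)^mL^{m+1}\rho^{(m)}(Lt)$. Integration by parts gives $\int k(t)e^{tz}dt=z^m\hat\rho(z)$. Define
$$v_z(t)=\frac{e^{tz}}{M(z)}E_0\{\zeta_rk(t-\lambda)\}=E_z\{\zeta_rk(t-\lambda)e^{z(t-\lambda)}\}.$$
This function is supported in $\mathcal J$, and $\int v_z=\chi(z)$ for all real $z$. It satisfies $|v_z'|\le CL^{m+2}$, and
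$$\int v_z(t)e^{i\omega t}dt=(z+i\omega)^m\hat\rho(z+i\omega)\,E_z(\zeta_re^{i\omega\lambda}).$$

Put $T=e^{L/B}$. We have $|1-s+se^{i\theta}|^2=1-2s(1-s)(1-\cos\theta)$. So regularity gives, for any statistic $\xi$ of the items outside $\mathcal C$,
$$|E_z(\xi e^{i\omega\lambda})|\le E_z|\xi|\,\exp\{-cL\min(\omega^2,1)\},\qquad|\omega|\le T.\tag{10}$$
Let $p_z(t)=(2\pi)^{-1}\int_{-1}^1E_ze^{i\omega(\lambda-t)}d\omega$. By (10), $|p_z|\le CL^{-1/2}$ and $|p_z'|\le C/L$. Rescaling $\omega$ by $(\operatorname{Var}_z\lambda)^{1/2}$ and using the central limit theorem with dominated convergence gives $p_z(E_z\lambda)\ge cL^{-1/2}$.

We claim that there is $c_1>0$ such that, for all $t$ and all intervals $I$ of length at most one,
$$v_z(t)=\chi_0(z)p_z(t)+O(L^{-1}),\qquad P_z(\lambda\in I)=\int_Ip_z+O(e^{-c_1L}).\tag{11}$$

For the first claim, invert the Fourier transform of $v_z$. On $|\omega|\le1$, the factor $(z+i\omega)^m\hat\rho(z+i\omega)$ equals $z^m\int\rho+O(|\omega|+L^{-1})$. By (9) and (10), the transform then differs from $\chi_0(z)E_ze^{i\omega\lambda}$ by at most $C(|\omega|+L^{-1/2})e^{-cL\omega^2}$, whose integral is $O(L^{-1})$. Next, $|\hat\rho(z+i\omega)|\le C(1+|\omega|/L)^{-m-2}$. So the range $1<|\omega|\le T$ contributes $O(L^{m+1}e^{-cL})$, and the range $|\omega|>T$ contributes $O(L^{m+2}/T)$.

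For the second claim, bound $1_I$ above and below by trapezoids with ramps of width $T^{-1/2}$, using zero as the lower bound if $I$ is too short. Their Fourier transforms are at most $C\min(|\omega|^{-1},T^{1/2}\omega^{-2})$. In the Fourier formula for the expectation of a trapezoid at $\lambda$, the range $|\omega|\le1$ gives its integral against $p_z$, which is $\int_Ip_z+O(T^{-1/2})$. By (10), the remaining frequencies contribute $O(e^{-cL}\log T+T^{-1/2})$. This proves (11).

*Step 3: matching moments in small bins.* Put $\Delta=e^{-c_1L/2}$, $\vartheta=e^{-c_1L/3}$ and $K=\lfloor\vartheta^{-1/10}\rfloor$. Cover $\mathcal J$ by consecutive bins $I=[t_I,t_I+\Delta)$. The numbers $z_I=\hat z(t_I)$ lie in a compact set, and $p_I=p_{z_I}(t_I)\ge cL^{-1/2}$.

Identify $I$ with $[0,1)$ by an affine map. Let $\sigma_I$ be the law of $\lambda$ under $P_{z_I}$, restricted to $I$ and divided by $p_I\Delta$. By (11) and the bounds on $p_z'$ and $v_z'$:

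- the distribution function of $\sigma_I$ is within $\vartheta$ of the uniform one;
- on $I$, the function $v_{z_I}/p_I$ is within $\vartheta$ of the constant $\alpha_I=v_{z_I}(t_I)/p_I$;
- $\alpha_I=\chi_0(z_I)+O(L^{-1/2})$.

Let $\mathcal P$ be the space of polynomials of degree less than $K$, with the norm of $L^2[0,1]$. The Legendre expansion and Markov's inequality give $\sup|P|\le K\|P\|$ and $\sup|P'|\le2K^3\|P\|$. Integration by parts then yields
$$\Big|\int P_1P_2\,d\sigma_I-\int_0^1P_1P_2\Big|\le CK^4\vartheta\,\|P_1\|\,\|P_2\|,\qquad P_1,P_2\in\mathcal P.$$
In particular, $\int P^2d\sigma_I\ge\|P\|^2/2$. The linear functional $P\mapsto\int_0^1Pv_{z_I}/p_I-\alpha_I\int P\,d\sigma_I$ has norm at most $CK^4\vartheta$. It therefore equals $\int PP_I\,d\sigma_I$ for some $P_I\in\mathcal P$ with $\sup|P_I|\le CK^5\vartheta\le C\vartheta^{1/2}$.

Define $\varphi=\alpha_I+P_I(\lambda)$ when $\lambda\in I$, and $\varphi=0$ when $\lambda$ lies in no bin. Then $\varphi=\chi_0(\hat z)+O(L^{-1/2})$ for every response pattern. By construction,
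$$E_{z_I}\{\varphi\,1_I(\lambda)P(\lambda)\}=\int_Iv_{z_I}(t)P(t)\,dt\qquad\text{whenever }\deg P<K.\tag{12}$$

*Step 4: the bias.* Both $P_z$ and $v_z$ are obtained from their versions at $z_I$ on multiplying by $e^{(z-z_I)t}M(z_I)/M(z)$, with $t=\lambda$ in the first case. Suppose $|z|\le1/\Delta$. Then $|(z-z_I)(t-t_I)|\le2$ on $I$, so $e^{(z-z_I)(t-t_I)}$ is within $e^22^K/K!$ of a polynomial of degree less than $K$. By (12),
$$\Big|E_z\{\varphi1_I(\lambda)\}-\int_Iv_z\Big|\le C\frac{2^K}{K!}\,p_I\Delta\,\frac{e^{(z-z_I)t_I}M(z_I)}{M(z)}\le C\frac{2^K}{K!}P_z(\lambda\in I).$$
Summing over the bins gives $|E_z\varphi-\chi(z)|\le C2^K/K!$.

Now suppose $|z|>1/\Delta$. Comparing each pattern with the all-one or the all-zero pattern shows that $\lambda$ is within distance one of $\mathcal J$ with probability at most $\exp(CL-cL|z|)$. Both $|E_z\varphi|$ and $|\chi(z)|$ are at most $C|z|^me^{|z|/L}$ times this probability, and so at most $e^{-1/\Delta}$. Since $K$ and $1/\Delta$ grow exponentially in $L$, the lemma follows. $\square$

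### Proof of Lemma 3

By homogeneity, assume $\|\varphi\|_\infty\le1$ and $\int_{-1}^1|\bar H|\le e^{-n^{33}}$. Let $L$ be the larger of the two test lengths. We take $c_0$ so small that each of the finitely many bounds of the form $e^{CL}$ below is at most $n$.

For a response pattern $v$ of scale 2, put
$$\mu_v=\sum_la_{2l}v_l,\quad d_v=\mu_v/\kappa,\quad\omega_v=P(W_2=v\mid Z_2=0),\quad h_v(z)=E\{\varphi(W_1,v)\mid Z_1=z\}.$$
Then $\omega_v\ge1/n$. With $M_2(z)=\sum_v\omega_ve^{\mu_vz}$, we have $H(z_1,z_2)=\sum_v\omega_vh_v(z_1)e^{\mu_vz_2}/M_2(z_2)$.

*Step 1: poles and clusters.* Write $(a_l,b_l)$ for the parameters of scale 1, and put $x_l=-b_l/a_l$. The function $h_v$ is meromorphic, with poles only at the points $x_l+i\pi(2m+1)/a_l$, $m\in\mathbb Z$. It satisfies
$$|h_v(z)|\le\prod_l\frac{1+|e^{a_lz+b_l}|}{|1+e^{a_lz+b_l}|}\le\prod_l|\cos(a_l\operatorname{Im}z/2)|^{-1}.\tag{13}$$
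The average of $-\log|\cos(a_ly/2)|$ over any unit interval is at most $C$. So every unit interval contains a height at which the last product is at most $e^{CL}$. Fix such a height $T\in[n^3,n^3+1]$. Then $|h_v(z)|\le e^{CL}\le n$ if $|\operatorname{Im}z|=T$, if $|\operatorname{Im}z|\le1/B$, or if $|\operatorname{Re}z|\ge B^2+1$. On the real line, $|h_v|\le1$, $|h_v'|\le CL$ and $|h_v''|\le CL^2$.

Join two patterns if $|\mu_v-\mu_{v'}|<n^{-5}$, and call the connected components *clusters*. Within a cluster, $\mu_v$ and $d_v$ vary by $O(n^{-4})$. Let $\mathcal E$ be the set of $\kappa$ with $1/B\le|\kappa|\le B$ such that
$$|(\mu_v-\mu_{v'})/\kappa+x_l-x_{l'}|<n^{-7}$$
for some items $l,l'$ and some $v,v'$ in different clusters. There are at most $n$ such conditions, and each confines $1/\kappa$ to an interval of length at most $2n^{-2}$. So $\mathcal E$ has measure at most $2B^2/n$. It is symmetric, because $v$ and $v'$ may be exchanged.

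*Step 2: smallness on the real line.* Define
$$G(t)=\sum_v\omega_vh_v(t-d_v)g(t-d_v),\qquad\hat G(s)=\int_{\mathbb R} G(t)e^{st}dt.$$
A change of variables gives
$$\hat G(\kappa z_2)=\bar H(z_2)\,M_2(z_2)\int g(z)e^{\kappa zz_2}dz.\tag{14}$$
Hence the primitive $\Gamma(s)=\int_0^s\hat G$ satisfies $|\Gamma|\le Bn^2e^{-n^{33}}$ on $[-|\kappa|,|\kappa|]$. Also, $\hat G$ is entire and $|\hat G(s)|\le\exp(n|s|+B|s|^2)$.

Apply Hadamard's three-circles theorem to $w\mapsto\Gamma\{\kappa(w+w^{-1})/2\}$, with radii $1$, $\varrho$ and $\varrho^2$, where $\varrho=4Bn^8$. The maximum on the outer circle is at most $\exp(Cn^{32})$. The maximum on the middle circle is at most the geometric mean of the other two, and so at most $\exp(-n^{33}/3)$. The middle circle maps to an ellipse enclosing the disc $|s|\le n^8+1$. The maximum principle and Cauchy's estimate give
$$|\hat G(iy)|\le\exp(-n^{33}/3)\qquad\text{for }|y|\le n^8.$$
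For larger $|y|$, move the line of integration to $\operatorname{Im}t=\pm1/B$, which gives $|\hat G(iy)|\le Cne^{-|y|/B}$. Fourier inversion now yields $\sup_{\mathbb R}|G|\le\exp(-n^7)$.

*Step 3: smallness in the complex plane.* Let $\Omega(t)=\prod_v\prod_l(1+e^{a_l(t-d_v)+b_l})$, a product of at most $n$ factors. The function $\Omega G$ is entire. It is bounded by $\exp(Cn^6)$ on $|t|\le4T$, and by $\exp(-n^7/2)$ on the real diameter of this disc.

We use the two-constants theorem (Ransford, 1995) in the following form. If a holomorphic function is bounded by $A_1$ on a half-disc and by $A_0\le A_1$ on its diameter, then it is bounded by $A_0^\theta A_1^{1-\theta}$ on the concentric half-disc of half the radius, for an absolute constant $\theta\in(0,1)$. Applied to both half-discs, it gives $|\Omega G|\le\exp(-cn^7)$ on $|t|\le2T$.

At distance at least $n^{-8}$ from the zeros of $\Omega$, each factor has modulus at least $cn^{-8}$, so $|\Omega|\ge\exp(-n^2)$. Therefore
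$$|G(t)|\le\exp(-cn^7)\quad\text{if }|t|\le2T\text{ and }t\text{ is at least }n^{-8}\text{ from the zeros of }\Omega.\tag{15}$$

*Step 4: isolating a cluster.* Fix a cluster $\mathcal K$ and one of its members $v_0$. Put $d=d_{v_0}$, $\omega_{\mathcal K}=\sum_{v\in\mathcal K}\omega_v$ and
$$F(t)=\sum_{v\in\mathcal K}\omega_vh_v(t-d_v)\frac{g(t-d_v)}{g(t-d)}.$$
Let $\mathcal Q$ be the square $|\operatorname{Re}t|,|\operatorname{Im}t|<T$. Let $\mathcal D$ be the set of $t$ with $1/B<|\operatorname{Im}t|<T$ whose real part is within $n^{-7}/2$ of some $x_l+d_v$ with $v\in\mathcal K$.

The set $\mathcal D$ is a union of at most $2n$ rectangles, and it contains all poles of $F$ in $\mathcal Q$. Since $\kappa\notin\mathcal E$, the terms of $G$ from the other clusters are holomorphic on its closure. Its boundary is at least $n^{-8}$ from the zeros of $\Omega$. For the vertical sides this follows from $\kappa\notin\mathcal E$. For the horizontal sides it follows from $\pi/a_l\ge\pi/B$ and $|\cos(a_lT/2)|\ge1/n$.

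For real $|z_1|\le n$ and $t_0=z_1+d$, the residue theorem gives
$$2\pi i\,F'(t_0)=\oint_{\partial\mathcal Q}\frac{F(t)}{(t-t_0)^2}\,dt-\oint_{\partial\mathcal D}\frac{G(t)}{g(t-d)(t-t_0)^2}\,dt.$$
On $\partial\mathcal D$ we have $|1/g(t-d)|\le\exp(Cn^6)$ and $|t-t_0|\ge1/B$. By (15), the second integral is at most $\exp(-cn^7)$. On $\partial\mathcal Q$ we have $|h_v(t-d_v)|\le n$, and the ratios of normal densities are bounded because $|d_v-d|\,T=O(n^{-1})$. So the first integral is at most $C\omega_{\mathcal K}n/T$. Thus $|F'(t_0)|\le C\omega_{\mathcal K}n^{-2}$.

At $t_0$, each ratio of densities is $1+O(n^{-3})$ and has derivative $O(n^{-4})$. Also $h_v'(t_0-d_v)=h_v'(z_1)+O(L^2n^{-4})$. It follows that
$$\Big|\sum_{v\in\mathcal K}\omega_vh_v'(z_1)\Big|\le C\omega_{\mathcal K}n^{-2}.$$

Finally, the weights $e^{\mu_vz_2}/M_2(z_2)$ are at most $1/\omega_v\le n$. For $|z_2|\le n$, they vary within a cluster by a factor $1+O(n^{-3})$. Summing over the clusters gives $|\partial_1H|\le Cn^{-1}+CLn^{-2}\le C/n$. $\square$
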